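# A Square-Root Law for the Number of Constraints Stored in Cyclic Cutting Plane Learning of Structural SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report determines how many constraints are stored when a structural support vector machine (SVM) is learned by adding violated constraints to a reduced quadratic programming (QP) task. Franc and Hlaváč remarked that one new constraint per round suffices for convergence and that a larger batch is faster. We find the worst-case effect of the batch size $B$, assuming that the $m$ examples are scanned in a fixed cyclic order and that the reduced tasks are solved exactly. Let $K=C^2R^2/\varepsilon$, where $C$ is the regularization constant, $R$ is the diameter of the data and $\varepsilon$ is the precision. For all $1\le B\le m$ and all $K$ above an absolute constant, the worst-case number of stored constraints is

$$\Theta\big(K\sqrt{mB}+m\sqrt K\big).$$

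If also $K\ge m$, the worst-case number of rounds is $\Theta(K\sqrt{m/B})$. A batch of size $B$ then saves a factor $\sqrt B$ in rounds and costs the same factor in constraints. The case $B=1$ is the cutting plane algorithm of Tsochantaridis et al. with full re-optimization. For it we improve the published bound and show that the new bound is tight.

## 1 Introduction

Learning a structural SVM leads to a QP task with one constraint for each training example and each output. Tsochantaridis et al. [8] solve it by cycling through the examples. Whenever an example has a sufficiently violated constraint, they store it and solve the reduced task again. Franc and Hlaváč [3] proposed a solver for the reduced tasks and a learning algorithm which stores several constraints at a time, 100 in their experiments. They observed that this accelerates convergence, and they noted that the method is usable only while the stored set stays small. Their convergence theorem concerns the inner solver. It does not say how large the stored set becomes or what a batch gains.

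The known bounds concern the two extreme batch sizes. Let $\bar\varepsilon$ be the tolerated violation, and let $C$, $R$ and the loss be bounded. For $B=1$, at most $O(m/\bar\varepsilon+1/\bar\varepsilon^2)$ constraints are stored [8]. If all examples contribute in every round, then $O(1/\bar\varepsilon)$ rounds suffice, by the analyses of the 1-slack, bundle and Frank–Wolfe methods [4, 5, 7]. This amounts to $O(m/\bar\varepsilon)$ constraints of individual examples. Zhang et al. [9] showed that such methods can need $\Omega(1/\bar\varepsilon)$ rounds. Convergence rates are also known for block methods without re-optimization, in random order [5] and in cyclic order [1, 2].

In this report, we give matching upper and lower bounds for every batch size, under the cyclic scan and exact re-optimization. For $B=1$ the answer is $\Theta(\sqrt m/\bar\varepsilon+m/\sqrt{\bar\varepsilon})$. For instance, with $m\approx1/\bar\varepsilon$ examples the true order is $\bar\varepsilon^{-3/2}$, whereas the bounds above give $\bar\varepsilon^{-2}$. As far as we know, neither our upper bound nor our lower bound was known for $B$ much smaller than $m$.

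The lower bound is the main part. It requires a training set in which a constant fraction of the examples is always strongly violated, but almost none of them at the moment when the scan reaches it.

**Used notation**

Vectors are bold and $\langle\cdot,\cdot\rangle$ is the dot product. We identify a constraint with its violation, the affine function $g(\boldsymbol w)=b-\langle\boldsymbol z,\boldsymbol w\rangle$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Learning structural SVM classifiers by adding constraints

This section fixes the QP task and the algorithm. An example $(x_k,y_k)$ has one constraint $g_i$, $i\in\mathcal I_k$, for each output $y$. Its offset is the loss $b_i=L(y_k,y)$. For margin re-scaling $\boldsymbol z_i=\Psi(x_k,y_k)-\Psi(x_k,y)$, and for slack re-scaling this vector is multiplied by $b_i$. The output $y_k$ gives the *zero constraint*, and all other outputs have $b_i>0$. With $c=C/m$, learning minimizes

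$$P(\boldsymbol w)=\tfrac12\|\boldsymbol w\|^2+c\sum_{k=1}^m\max_{i\in\mathcal I_k}g_i(\boldsymbol w).$$

Conversely, any $m$ nonempty finite lists of constraints with positive offsets come from a training set. Take distinct inputs and distinct true outputs, and assign the listed constraints to the wrong outputs, with repetitions if needed. Put $L(y_k,y)=b$ and $\Psi(x_k,y_k)=\boldsymbol 0$. Put $\Psi(x_k,y)=-\boldsymbol z$ for margin re-scaling and $-\boldsymbol z/b$ for slack re-scaling.

Let $R$ be the largest distance $\|\boldsymbol z_i-\boldsymbol z_{i'}\|$ within one example. We write

$$\bar\varepsilon=\frac\varepsilon C,\qquad K=\frac{C^2R^2}{\varepsilon}=\frac{CR^2}{\bar\varepsilon},\qquad U=\max\big\{K\sqrt{mB},\;m\sqrt K\big\}.$$

A *working set* $\mathcal W$ is a set of stored constraints. It always contains the zero constraints, which we do not count. Let $\xi_k(\boldsymbol w)\ge0$ be the maximum of the stored constraints of example $k$. The reduced task minimizes $P_{\mathcal W}=\frac12\|\boldsymbol w\|^2+c\sum_k\xi_k$. We use three standard facts.

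* **(F1)** A vector $\boldsymbol w$ minimizes $P_{\mathcal W}$ if and only if $\boldsymbol w=\sum_{i\in\mathcal W}\alpha_i\boldsymbol z_i$, where the multipliers of each example are nonnegative, sum to $c$, and vanish unless $g_i(\boldsymbol w)=\xi_k(\boldsymbol w)$. The minimum equals the maximum of the dual objective $\sum\alpha_ib_i-\frac12\|\sum\alpha_i\boldsymbol z_i\|^2$, which these multipliers attain.
* **(F2)** A 1-strongly convex function $F$ with minimizer $\boldsymbol w^*$ satisfies $F(\boldsymbol w)\ge F(\boldsymbol w^*)+\frac12\|\boldsymbol w-\boldsymbol w^*\|^2$.
* **(F3)** Adding an affine function to such an $F$ moves the minimizer by at most the norm of the added gradient.

**Algorithm 1: Learning with batch size $B$**

1. Store the zero constraints and place the scan before the first example.
2. Compute the minimizer $\boldsymbol w$ of $P_{\mathcal W}$. Let $\delta_k=\max_{i\in\mathcal I_k}g_i(\boldsymbol w)-\xi_k(\boldsymbol w)$. Call example $k$ *eligible* if $\delta_k>\bar\varepsilon$.
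3. If the duality gap $c\sum_k\delta_k$ is at most $\varepsilon$, exit.
4. Continue the cyclic scan until $B$ eligible examples have been found or all $m$ examples have been passed. Store a most violated constraint of each eligible example found. Go to Step 2.

A *round* is one execution of Step 4. For exact solutions, eligibility and Step 3 are the tests in Steps 3(b) and 4 of Algorithm 2 of [3]. The printed form of that algorithm has $B=m$. The report [3] does not say how a smaller batch is chosen, so we take the cyclic scan from [8].

The case $B=1$ is the algorithm of [8], except that the latter continues until no example is eligible. Our bounds hold for both stopping conditions. The upper bound does not use Step 3, and the lower bound holds even with it.

## 3 Upper bound

Let $\boldsymbol w^{(t)}$ be the solution after $t$ rounds, let $Q_t$ be the optimal value of that reduced task, and let $h_t=(\min P-Q_t)/\varepsilon$. The sequence $h_t$ is nonnegative and nonincreasing. We derive two estimates of its decrease and use each in the range where it is stronger.

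### 3.1 Improvement in a round

The first estimate is the line search argument of [3, 8], applied to a batch. Suppose a round stores $a$ constraints. In each of these $a$ examples, move a fraction $\tau\in[0,1]$ of all multipliers to the new constraint. By (F1), the dual objective increases by at least $\tau a\varepsilon/m-\frac12\tau^2(acR)^2$. Maximizing over $\tau$ gives

$$h_t-h_{t+1}\ \ge\ \frac12\min\Big\{\frac am,\frac1K\Big\}\ \ge\ \frac{a}{2\max\{m,BK\}}.\tag{1}$$

### 3.2 Improvement in a sweep

Divide the run into *sweeps*. A sweep is a shortest sequence of consecutive rounds which passes all examples. It stores at most $2m$ constraints and has at most $2m/B$ rounds.

Let a sweep lead from $\boldsymbol w^{(s)}$ to $\boldsymbol w^{(t)}$. Each example $k$ is passed at some $\boldsymbol w^{(t')}$ with $s\le t'<t$. After that round it has a stored constraint which is within $\bar\varepsilon$ of the most violated one at $\boldsymbol w^{(t')}$. Hence at $\boldsymbol w^{(t)}$

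$$\delta_k\le\bar\varepsilon+R\,\|\boldsymbol w^{(t)}-\boldsymbol w^{(t')}\|.$$

The distance is at most $CR$ by (F1). Since the reduced objectives increase pointwise, (F2) also bounds it by $\sqrt{2(Q_t-Q_{t'})}\le\sqrt{2(Q_t-Q_s)}$. Together with $\varepsilon h_t\le c\sum_k\delta_k$, this yields

$$h_t\le1+K\qquad\text{and}\qquad h_t\le1+\sqrt{2K(h_s-h_t)}.\tag{2}$$

### 3.3 Number of stored constraints

**Theorem 3.1** *Let $1\le B\le m$ and $K\ge1$. Algorithm 1 stores at most $15U$ constraints. If $K\ge m$, it performs at most $15K\sqrt{m/B}$ rounds.*

PROOF: Let $\gamma=3\min\{\sqrt K,\sqrt{m/B}\}=3mK/U$, so that $\gamma\ge3$. If a sweep ends with $h_t>\gamma$, then (2) gives $h_s\ge h_t+h_t^2/(8K)$ and $h_t\le2K$. Therefore

$$\frac1{h_t}-\frac1{h_s}\ge\frac1{8K+h_t}\ge\frac1{10K}.$$

After at most $1+10K/\gamma$ sweeps, the algorithm has stopped or $h_t\le\gamma$. These sweeps store at most $2m+20U/3\le9U$ constraints in at most $9U/B$ rounds. By (1), the rest of the run stores at most $2\gamma\max\{m,BK\}=6U$ constraints.

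If $K\ge m$, then $U/B=K\sqrt{m/B}$, and by (1) every round decreases $h_t$ by at least $1/(2K)$. The rest of the run then has at most $2\gamma K=6U/B$ rounds. ∎

## 4 Lower bound

We take $B=1$ until Section 4.4. The training set has five kinds of examples.

* *Hidden* examples come in opposite pairs whose violations sum to about 2. They keep the duality gap large.
* *Shields* move one coordinate of $\boldsymbol w$ back and forth, so that the hidden examples are satisfied while they are being scanned.
* *Clocks* switch each shield constraint on and then off. Their constraints form a chain which is discovered one link at a time, as in classical lower bounds for first-order methods [6].
* A *source* activates the first chain. When a chain is used up, the shields let one hidden pair through, and this pair activates the next chain.
* *Probes* react weakly to the clocks and store a new constraint in every pass. At least half of the examples are probes.

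### 4.1 Training set

Let $M,p,r$ be positive integers such that $p=1$ or $r=1$, and let $20Mr\le m\le80Mr$. The run will have $M$ phases, each of $p$ passes through the data. A *group* consists of $r$ consecutive examples, its members $l=1,\dots,r$. There are $N=m-(4M+6)r\ge m/2$ probes. Put

$$\theta=\frac1{200},\qquad n=3p,\qquad\sigma=\frac\theta{\sqrt n},\qquad c=\frac{550}{\sigma^2(r+1)},\qquad C=mc,$$

$$\mu=rc,\qquad\eta=\frac{\theta^2}{r\mu},\qquad\lambda=\max\Big\{\frac\theta{\sqrt N},\frac{\theta^2}{Nc}\Big\}.$$

Then $275\le\sigma^2\mu\le550$, $\mu\ge n$, $r\eta\le\theta^2$ and $\lambda\le1$.

The coordinates of $\boldsymbol w$ are named

$$o;\quad f_1,\dots,f_{2M+1};\quad u_{j,i};\quad s;\quad d_0,\dots,d_{2M};\quad v_+,v_-;\quad v_1,\dots,v_N,$$

where $1\le j\le M$ and $1\le i\le n$. The pairs $(j,i)$ are ordered lexicographically, and congruences are modulo 3. Let $\boldsymbol\phi_j$ be the vector with $f_j=11/\sigma$, $o=10/\sigma$ and all other coordinates zero. With the conventions $u_{j,0}=\sigma(f_j-o)$ and $u_{j,n+1}=0$, define

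$$\begin{aligned}
E_{j,i}&=\sigma(f_j-o)+u_{j,i-1}-2u_{j,i},\\
T_{j,i}&=9-\sigma o+2(u_{j,i}-u_{j,i+1}),\\
S_{j,i}&=\theta\,T_{j,i}-v_\pm-\langle\boldsymbol q_{j,i},\boldsymbol w\rangle/\theta\qquad(i\not\equiv1).
\end{aligned}$$

Here $v_\pm$ is $v_+$ for $i\equiv2$ and $v_-$ for $i\equiv0$. The vector $\boldsymbol q_{j,i}$ is zero outside the coordinates $(s,d_{j-1},d_j)$, where it equals $\theta^2$ times

$$\begin{array}{ll}(1,-1,1)\ \text{ if } i\equiv2,\ i<n-1,\quad&(1,-1,-1)\ \text{ if } i=n-1,\\ (-1,0,0)\ \text{ if } i\equiv0,\ i<n,&(-1,0,3)\ \text{ if } i=n.\end{array}\tag{3}$$

Table 1 lists the examples in the order of the scan. The numbers $\beta_{j,i}$ are defined in Section 4.2 and satisfy $|\beta_{j,i}|\le37\theta^2$. All offsets are therefore positive, and $R\le2\theta^{-2}$.

| Examples | Nonzero constraints (of member $l$) |
|---|---|
| source group | $2-\langle\boldsymbol\phi_1,\boldsymbol w\rangle/\mu$ |
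| first clock group | $E_{j,i}+l\eta$ for all $j$ and $i\equiv1$ |
| probes $\nu=1,\dots,N$ | $\lambda T_{j,i}-v_\nu$ for all $j$ and $i\equiv1$ |
| second clock group | $E_{j,i}+l\eta$ for all $j$ and $i\equiv2$ |
| first shield group | $S_{j,i}+\beta_{j,i}+l\eta$ for all $j$ and $i\equiv2$ |
| hidden groups $G^+_j$, $j=2M,\dots,1$ | $1-(s+d_j)/\theta^2+\frac{l\sigma}{25r}(f_j-f_{j+1})$ |
| third clock group | $E_{j,i}+l\eta$ for all $j$ and $i\equiv0$ |
| second shield group | $S_{j,i}+\beta_{j,i}+l\eta$ for all $j$ and $i\equiv0$ |
| hidden groups $G^-_j$, $j=2M,\dots,1$ | $1+(s+d_j)/\theta^2$ |

Table 1: The training set. Each source or hidden example has one nonzero constraint.

We take any $\bar\varepsilon\in(0,\kappa\lambda]$, where $\kappa$ is a small absolute constant. If $r>1$, then $n=3$ and $\mu\le1650\,\theta^{-2}$. Hence $\kappa$ can be chosen so that $\bar\varepsilon<\min\{\lambda/2,\theta/2\}$ and, whenever $r>1$,

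$$\bar\varepsilon+R^2\mu^2\bar\varepsilon/\theta^2<\theta/2,\qquad\bar\varepsilon+R\sqrt{2\mu\bar\varepsilon}<1.\tag{4}$$

### 4.2 Solutions of the reduced QP tasks

Let $1\le j\le M$ and $0\le i\le n$. A working set is *in state $(j,i)$* if the following conditions hold.

* It contains the constraints of the source and of all $G^\pm_{j'}$ with $j'<j$. We call these the *old* constraints.
* Its clock constraints are exactly those with index at most $(j,i)$, for all members.
* Its remaining nonzero constraints belong to probes, shields or $G_j^+$.

Since $c\sum_l l\sigma/(25r)=11/\sigma$, the old constraints telescope:

$$c\sum_{g\text{ old}}g(\boldsymbol w)=2\mu j-\langle\boldsymbol\phi_j,\boldsymbol w\rangle.\tag{5}$$

**Reference points.** Let $\omega_i=1/(1+2i\sigma^2)\in[1-2\theta^2,1]$. Define $\boldsymbol w^{j,i}$ by

$$u_{j,1}=\dots=u_{j,i}=\omega_i,\qquad\sigma f_j=11-i\sigma^2\omega_i,\qquad\sigma o=10+i\sigma^2\omega_i,$$

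with all other coordinates zero. At this point $\sigma(f_j-o)=\omega_i$, and

$$E_{j,i'}=\begin{cases}0&i'\le i,\\2\omega_i&i'=i+1,\\ \omega_i&i'>i+1,\end{cases}\qquad E_{j',i'}\le-10\quad(j'\ne j).\tag{6}$$

Let $F_{j,i}(\boldsymbol w)$ be $\frac12\|\boldsymbol w\|^2-\langle\boldsymbol\phi_j,\boldsymbol w\rangle$ plus the terms $c\,\xi_k$ of the clock examples in state $(j,i)$. Put $V_i=\frac12i\omega_i-\frac12\|\boldsymbol\phi_j\|^2$, so that $V_{i+1}\le V_i+\frac12$. We claim

$$F_{j,i}(\boldsymbol w)\ge V_i+\tfrac12\|\boldsymbol w-\boldsymbol w^{j,i}\|^2,\qquad F_{j,i}(\boldsymbol w^{j,i})\le V_i+3\theta^2.\tag{7}$$

To see this, put $a_{i'}=\omega_i(1-2^{i'-i-1})$ for $1\le i'\le i+1$. These numbers are nonnegative and sum to at most $n\le\mu$. The clock terms are thus at least $\sum_{i'\le i}a_{i'}E_{j,i'}$, and replacing them by this sum gives a quadratic with identity Hessian. The identities $2a_{i'}-a_{i'+1}=\omega_i$, $a_{i+1}=0$ and $a_1+\sum_{i'\le i}a_{i'}=i\omega_i$ show that its gradient vanishes at $\boldsymbol w^{j,i}$. Its value there is $V_i$, because $\|\boldsymbol w^{j,i}-\boldsymbol\phi_j\|^2=i\omega_i$. Finally, by (6) the clock terms at $\boldsymbol w^{j,i}$ total at most $3\mu r\eta=3\theta^2$. This proves (7).

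The gradients of $E_{j,i}$ and $T_{j,i}$ have norm at most 3. By (6), the clock constraints of phases $j'\ne j$ are therefore negative within distance 2 of $\boldsymbol w^{j,i}$.

We call $\boldsymbol w$ *near $(j,i)$* if $\|\boldsymbol w-\boldsymbol w^{j,i}\|\le5\theta$. At such a point the source constraint is positive, $10.5\le\sigma f_j\le11.5$ and $|\sigma f_{j+1}|\le0.5$. Let $\chi=1$ if $(j',i')=(j,i)$ and $\chi=-1$ otherwise. At $\boldsymbol w^{j,i}$ we have $\chi-5\theta^2\le T_{j',i'}\le\chi$. Every $\boldsymbol q_{j',i'}$ is orthogonal to $\boldsymbol w^{j,i}$ and has norm at most $4\theta^2$. Hence near $(j,i)$

$$|T_{j',i'}-\chi|\le16\theta,\qquad|S_{j',i'}+v_\pm-\chi\theta|\le36\theta^2.\tag{8}$$

**Offsets of the shields.** For $i\ge1$ with $i\not\equiv1$, let $\hat{\boldsymbol w}^{j,i}$ minimize $F_{j,i}+\theta S_{j,i}$. By (7) and (F3), its distance from $\boldsymbol w^{j,i}$ is at most $\sqrt6\,\theta+\theta(1+7\theta)$, so it is near $(j,i)$.

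The coordinates $s$, $d$ and $v$ enter $F_{j,i}$ only through the norm. Thus $\hat{\boldsymbol w}^{j,i}$ agrees with $\boldsymbol q_{j,i}$ in $s$ and all $d$, has $v_\pm=\theta$, and has all other $v$ equal to zero. It also has $f_{j'}=0$ for $j'\ne j$, because the clock constraints of the other phases are negative there.

Choose $l^*\in\{1,\dots,r\}$ with $(r-l^*)c<\theta\le(r-l^*+1)c$, and define

$$\beta_{j,i}=-S_{j,i}(\hat{\boldsymbol w}^{j,i})-l^*\eta.$$

By (8), $|\beta_{j,i}|\le37\theta^2$. The following is now immediate from (8).

> **(N)** Let $\boldsymbol w$ be near $(j,i)$ with all $v$-coordinates nonnegative. Then all probe and shield constraints with index other than $(j,i)$ are negative. Those with index $(j,i)$ are at least $\lambda/2-v_\nu$ and $\theta/2-v_\pm$, respectively.

**Lemma 4.1** *In state $(j,i)$ the solution of the reduced task is near $(j,i)$. If, in addition, some clock constraints with index $(j,i+1)$ are stored, the solution is within distance 2 of $\boldsymbol w^{j,i}$.*

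PROOF: In both cases (5) and (7) give

$$P_{\mathcal W}(\boldsymbol w)\ge2\mu j+V_i+\tfrac12\|\boldsymbol w-\boldsymbol w^{j,i}\|^2.\tag{9}$$

Consider the first case. Change $\boldsymbol w^{j,i}$ by setting $v_+=v_-=2\theta$ and $d_j=2\theta^2$. If $\lambda=\theta/\sqrt N$, also set every $v_\nu=\lambda$. At the new point the old constraints are positive, and those of the shields and of $G_j^+$ are negative. The probes and their coordinates contribute $N\lambda^2/2=\theta^2/2$ to the objective if $\lambda=\theta/\sqrt N$, and at most $Nc\lambda=\theta^2$ otherwise. So

$$\min P_{\mathcal W}\le2\mu j+V_i+3\theta^2+(4\theta^2+2\theta^4)+\theta^2\le2\mu j+V_i+9\theta^2.$$

By (9), the squared distance is at most $18\theta^2$.

In the second case $\mathcal W$ is contained in a working set in state $(j,i+1)$. Hence $\min P_{\mathcal W}\le2\mu j+V_{i+1}+9\theta^2$, and the squared distance is at most $1+18\theta^2$. ∎

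**Lemma 4.2** *Let the working set be in state $(j,i)$ with $i\ge1$ and $i\not\equiv1$. Suppose it contains all shield constraints with index $(j,i)$ and, unless $i=n$, no constraint of $G_j^+$. Then the solution is $\hat{\boldsymbol w}^{j,i}$. At this point:*

* *If $i\equiv2$, the constraints of $G^+_{j'}$ with $j'>j$ are zero. Those of $G_j^+$ are negative for $i<n-1$ and exceed 1 for $i=n-1$.*
* *If $i\equiv0$, the constraints of $G^-_{j'}$ with $j'>j$ are zero. Those of $G_j^-$ equal 0 for $i<n$ and 3 for $i=n$.*

PROOF: At $\hat{\boldsymbol w}^{j,i}$ the $f$-term of a constraint of $G^+_{j'}$ lies in $(0,\frac12)$ for $j'=j$, lies in $(-\frac12,0)$ for $j'=j-1$, and vanishes otherwise. Substituting (3) gives the listed values. It also shows that all old constraints are nonnegative, and that those of $G_j^+$ are negative when $i=n$.

We now verify (F1). Give each old constraint the multiplier $c$. Give the clock constraints the multipliers which certify that $\hat{\boldsymbol w}^{j,i}$ minimizes $F_{j,i}+\theta S_{j,i}$. The shield constraint of member $l$ with index $(j,i)$ has value $(l-l^*)\eta$. Give it the multiplier $c$ for $l>l^*$, the multiplier $\theta-(r-l^*)c$ for $l=l^*$, and zero otherwise. These multipliers sum to $\theta$. The other probe and shield constraints are negative by (N), and the remaining weight goes to the zero constraints. By (5), the equation in (F1) is then the optimality condition of $F_{j,i}+\theta S_{j,i}$. ∎

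### 4.3 Run of the algorithm

Once a few members of a group have stored a constraint, the others might no longer be eligible. The increments in $l$ prevent this. We ignore Step 3 until the end of this section.

**Lemma 4.3** *Suppose the scan arrives at a group. Let $g_l$ be an unstored constraint of member $l$, and let $\boldsymbol w_l$ be the solution after $g_1,\dots,g_{l-1}$ have been stored. Assume $g_1(\boldsymbol w_1)\ge\theta/2$. Assume also that at each of $\boldsymbol w_1,\dots,\boldsymbol w_r$ the other nonzero constraints of the group are negative and $g_{l'+1}-g_{l'}\ge\eta$ for all $l'<r$. Then the algorithm stores $g_1,\dots,g_r$.*

PROOF: It suffices to show $g_l(\boldsymbol w_l)>\bar\varepsilon$. Suppose this fails, so that $l>1$. Then at most $\bar\varepsilon/\eta$ of $g_1,\dots,g_{l-1}$ are nonnegative at $\boldsymbol w_l$. Their multipliers $\alpha_{l'}$ sum to at most $c\bar\varepsilon/\eta=\mu^2\bar\varepsilon/\theta^2$.

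By (F1), $\boldsymbol w_l$ minimizes the reduced objective at arrival plus $\sum_{l'<l}\alpha_{l'}g_{l'}$. By (F3), $\|\boldsymbol w_l-\boldsymbol w_1\|\le R\mu^2\bar\varepsilon/\theta^2$. Now (4) gives

$$g_l(\boldsymbol w_l)\ge g_1(\boldsymbol w_l)\ge\theta/2-R^2\mu^2\bar\varepsilon/\theta^2>\bar\varepsilon,$$

a contradiction. ∎

**Lemma 4.4** *With $B=1$, the algorithm completes at least $Mp$ passes, and every probe stores a constraint in each of them. Throughout these passes the duality gap is at least $C/40$.*

PROOF: After $l<r$ members of the source are stored, the solution is $(l/r)\boldsymbol\phi_1$ and the next member is violated by more than 1. So the whole source is stored, which gives state $(1,0)$. A source or hidden example whose constraint is stored is never eligible again.

We show by induction along the scan that each pass advances $i$ by 3, and that the last pass of phase $j$ ends in state $(j+1,0)$. The induction also shows that probe and shield constraints are stored only in the state equal to their index.

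*Clocks.* The scan arrives at a clock group in a state $(j,i)$ for which the index $(j,i+1)$ belongs to that group. By Lemma 4.1 and (6), the constraints with this index are at least $1.9$, and all other constraints of the group are at most $1.1$. For $r=1$ the intended constraint is therefore stored. For $r>1$ we have $p=1$, so the other nonzero constraints of the group belong to other phases. They stay negative by the second part of Lemma 4.1, and Lemma 4.3 applies. In both cases the state becomes $(j,i+1)$.

*Probes and shields.* While these are scanned, the state $(j,i)$ does not change and the solution stays near $(j,i)$. By (F1), each $v$-coordinate is the sum of the multipliers of the stored constraints containing it, so (N) applies. Negative constraints have zero multipliers. Hence $v_\nu=0$ when probe $\nu$ is reached, and $v_\pm=0$ when a shield group is reached. By (N), each probe stores its constraint with index $(j,i)$. By Lemma 4.3, so does every member of the shield group.

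*Hidden groups before the last pass of a phase.* Lemma 4.2 applies after each shield group, and none of the hidden examples which follow it is eligible.

*The group $G_j^+$ in the last pass.* By Lemma 4.2, the scan skips $G_{2M}^+,\dots,G_{j+1}^+$ and finds $G_j^+$ violated by more than 1. The state remains $(j,n-1)$ while its members are stored. Thus $\sigma(f_j-f_{j+1})\ge10$, and consecutive members differ by at least $10/(25r)\ge\eta$. By Lemma 4.3 the whole group is stored.

*The group $G_j^-$ in the last pass.* By Lemma 4.2, the scan skips $G_{2M}^-,\dots,G_{j+1}^-$ and stores the first member of $G_j^-$. All members have the same constraint $g$. Let $P^+$ be the reduced objective with the whole group stored. At $\boldsymbol\phi_{j+1}$ its source and hidden constraints are positive, and its other nonzero constraints are negative. By (5) for $j+1$, this point minimizes $P^+$, and $g(\boldsymbol\phi_{j+1})=1$.

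Suppose a later member is reached with working set $\mathcal W$ and solution $\boldsymbol w$, and that $g(\boldsymbol w)\le\bar\varepsilon$. Then $P^+(\boldsymbol w)\le P_{\mathcal W}(\boldsymbol w)+\mu\bar\varepsilon\le\min P^++\mu\bar\varepsilon$. By (F2), $g(\boldsymbol w)\ge1-R\sqrt{2\mu\bar\varepsilon}$, contrary to (4). So the whole group is stored and the phase is complete.

*The duality gap.* For $j'>M$, no constraint of $G^\pm_{j'}$ is stored during these $M$ phases. By (F1), $f_{j'}\ge0$ and $f_{j'+1}=0$. The values $\delta_k$ of the $l$-th members of $G^+_{j'}$ and $G^-_{j'}$ therefore sum to at least 2. The gap is at least $2cMr\ge C/40>C\bar\varepsilon$, so Step 3 does not stop the run. ∎

### 4.4 Choice of the parameters

**Theorem 4.5** *There are absolute constants $c_0,K_0>0$ with the following property. For all $1\le B\le m$ and $K\ge K_0$, and for either re-scaling, there are a training set of $m$ examples and numbers $C,\varepsilon$ with $C^2R^2/\varepsilon=K$ on which Algorithm 1 stores at least $c_0U$ constraints. In particular, it performs at least $c_0U/B$ rounds.*

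PROOF: Three cases occur.

*Case $B=1$ and $m\ge20$.* Let $m_0=\lfloor m/20\rfloor$ and let $J\ge1$ be an integer. Put

$$(M,p,r)=\begin{cases}(m_0,\lfloor J/m_0\rfloor,1)&\text{if }J\ge m_0,\\(J,1,\lfloor m_0/J\rfloor)&\text{otherwise.}\end{cases}$$

Then $20Mr\le m\le80Mr$ and $J/2\le Mp\le J$. By Lemma 4.4, at least $NMp\ge mJ/4$ constraints are stored.

We have $C=\Theta(mp/r)=\Theta(J)$ and $\lambda=\Theta(\max\{m^{-1/2},J^{-1}\})$. For $\bar\varepsilon=\kappa\lambda$ this gives

$$CR^2/\bar\varepsilon\le A\min\{J\sqrt m,\,J^2\}$$

with an absolute constant $A$. For $K\ge A$, choose $J=\lfloor\max\{K/(A\sqrt m),\sqrt{K/A}\}\rfloor$. The right-hand side is then at most $K$, and we decrease $\bar\varepsilon$ until $CR^2/\bar\varepsilon=K$. The number of constraints is $\Omega(\max\{K\sqrt m,m\sqrt K\})$.

*Case $m\ge20B$.* Take the instance above for $m'=\lfloor m/B\rfloor$ and $K/2$, with weight $c'$ per example. Replace each example by $B$ consecutive identical examples, and use the weight $c'/B$. Append $m-m'B$ examples whose only nonzero constraint is $1-\sigma o$. The scan passes them only at the end of a pass, when $\sigma o\ge9$, so they store nothing.

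By induction, each batch consists of the $B$ copies of the example chosen in the original run, and the reduced objectives are unchanged. The constant $C$ grows by a factor of at most 2. Since $\bar\varepsilon<1/80$, the gap of Lemma 4.4 still exceeds $C\bar\varepsilon$. After decreasing $\bar\varepsilon$ to match $K$, the number of constraints is

$$\Omega\big(B\max\{K\sqrt{m'},\,m'\sqrt K\}\big)=\Omega(U).$$

*Case $m<20B$.* Here orthogonal constraints suffice, as in the known lower bounds for cutting plane methods [9]. Let $n=\lfloor K/160\rfloor\ge2$ and $c=2n/B$. Give every example the constraints $b_i-w_i$, $i=1,\dots,n$, with distinct $b_i\in(1,2)$. Then $R^2=2$ and $\bar\varepsilon=CR^2/K\le\frac12$.

By induction, the solution has $w_i=b_i$ for the indices stored so far and $w_i=0$ for the others. Indeed, (F1) holds with the multiplier $b_i/B$ in each of the $B$ examples which store index $i$. While an index remains, all examples have the same most violated constraint and $\delta_k>1$. The algorithm therefore stores $nB=\Omega(mK)=\Omega(U)$ constraints. ∎

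## 5 Conclusions

With a cyclic scan and exactly solved reduced tasks, learning a structural SVM with batch size $B$ stores $\Theta(K\sqrt{mB}+m\sqrt K)$ constraints in the worst case, for all $K$ above an absolute constant. Batches of size up to $m/K$ do not change this order. For $K\ge m$, a batch divides the worst-case number of rounds by $\Theta(\sqrt B)$ and multiplies the worst-case number of constraints by the same factor. This gives the worst-case extent of the speed-up observed by Franc and Hlaváč, and a tight bound for the algorithm of Tsochantaridis et al.

The lower bound counts the constraints stored before the algorithm can stop, and it does not assert that earlier iterates have a large primal error. Its constant is very small and we have not optimized it. It also uses an adversarial order of the examples. Random orders, greedy choices of the batch and truncated inner solvers are not covered by our theorems.
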